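# Sharp Delay Thresholds Inside the Stability Region of a Multichannel Opportunistic Spectrum Access MAC Protocol with Long Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish a limit on the Geom/G/1 delay analysis of the buffering medium access control (MAC) protocol studied by Azarfar, Frigon and Sansò. We consider $N\to\infty$ homogeneous nodes, $M_C\sim\alpha N$ data channels with $0<\alpha\le1$, and any fixed positive load below the capacity of these channels. Packets are long: the mean transmission time is $Ne^{\ell}$ timeslots, with $\ell\to\infty$ and $\ell=o(N)$. We prove that the $m$-th delay moment has a sharp threshold at the Aloha access probability $\ell/\big(N-M_C/(1+\sqrt{m+1})\big)$, and that $m=0$ gives the stability threshold. Between the two thresholds the network is stable, but the moment is exponentially large in $N\ell$, with an exponent that we determine exactly. The Pollaczek–Khinchine formula misses this exponential factor even when it is given the exact service time distribution. For $M_C=N$, the delay-optimal access probability is asymptotic to $(1+1/\sqrt2)\ell/N$. The one that maximizes the saturation throughput is asymptotic to $2\ell/N$, and its mean delay is exponentially large or infinite.

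## I. Introduction

In many multichannel opportunistic spectrum access (OSA) networks, a cognitive radio reserves a data channel by winning an Aloha competition on a common control channel. The saturation throughput of such protocols follows from small Markov chains [2], [3]. Their delay is harder to obtain, because the competition couples all the queues.

Azarfar, Frigon and Sansò [1] give an exact chain whose size is exponential in the number of nodes, and several scalable approximations. Each approximation estimates the service time distribution of a packet and inserts it in the Pollaczek–Khinchine (P-K) formula. They report that their main approximation was very accurate in the stable cases they examined. They also find that the delay-optimal access probability is well above the throughput-optimal one. The same decomposition is standard for single-channel Aloha, where for geometric retransmission it places the minimum delay at the upper edge of the stable range [4]. Decoupling has also been proved asymptotically exact for the stability region of slotted Aloha [5].

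Several earlier works bear on the limits of this approach. The bistability of Aloha is classical [6], [7], as is the large deviation analysis of its time to collapse [8]. Under exponential backoff, stability, mean delay and jitter have different thresholds, but the cause is a heavy-tailed service time, which the P-K formula detects [9]. Metastability can also invalidate mean-field predictions for saturated exponential backoff [10].

The closest results are the delay lower bounds for CSMA networks in [11], [12]. We borrow from [11, Prop. 5.1] the principle of multiplying the probability of a slow set of states by the time needed to leave it. In those bounds, the activity process is reversible and does not depend on the queues. Neither property holds here. The comparison of one barrier with twice another, which governs our mean delay, also has a precedent in the giant diffusion of bistable particles [13].

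We ask whether a better service time analysis could make the method of [1] reliable throughout the stability region. For the buffering protocol, with many nodes, proportionally many channels, long packets and any fixed load (the regime of Section II-B), we prove the following.

- Each delay moment becomes exponentially large at an explicit threshold strictly inside the stability region. Our lower and upper bounds have the same exponent (Theorems 1 and 2).
- The P-K formula with the *exact* service time moments stays of the order of one transmission time below the stability threshold. Its error can therefore be exponential (Theorem 3).
- When $M_C=N$, the default setting of [1], we find both optimal access probabilities asymptotically. The delay-optimal one is the smaller (Theorem 4).

These results are asymptotic, and they do not contradict the simulations of small networks in [1].

Section II presents the model. Sections III and IV prove the lower and upper bounds. Section V treats the P-K formula, Section VI the impact of the parameters, and Section VII concludes. Table I lists the notation.

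**Table I. Notations**

| Notation | Description |
|---|---|
| $N$, $M_C$ | Numbers of nodes and data channels |
| $\lambda$, $p$ | Arrival probability and Aloha access probability |
| $\chi$ | Control channel availability |
| $r$ | Probability that a transmission ends in a timeslot |
| $\rho$ | Load, $N\lambda/(M_Cr)$ |
| $\ell$ | $\ln(1/(Nr))$ |
| $k$, $g$ | Numbers of busy and competing nodes |
| $n$ | Number of packets at the tagged node, node 1 |
| $X$, $D$ | Service time and system time of a packet |
| $P_s(g)$, $f(g)$ | Success probability of the competition and of a marked competitor |

## II. System Model

### A. Buffering MAC Protocol

We use the model of [1, Secs. II–III], with unlimited first-in first-out buffers. Since extra channels are never used, we take $M_C\le N$. A node is *busy* if it holds a data channel, *competing* if it has packets but no channel, and *empty* otherwise. In each timeslot the following events occur independently.

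1. Each node receives a packet with probability $\lambda$.
2. Each busy node completes its packet and releases its channel with probability $r=q\psi$. Here $q$ is the parameter of the geometric packet length and $\psi$ is the data channel availability.
3. A uniformly chosen competitor wins the competition with probability
$$P_s(g)=g f(g),\qquad f(g)=\chi p(1-p)^{g-1},\qquad 0<p<1 .$$

The winner is busy from the next timeslot, unless $k=M_C$ and no transmission ends in the current one.

The empty state has a self-loop and can be reached from every state. The chain is thus irreducible and aperiodic on the states reachable from it. The network is *stable* if this chain is positive recurrent, and $\pi$ then denotes its stationary law. We set $D=\infty$ for an unstable network. In the *saturated* network, every node that is not busy competes.

### B. Long Packet Regime

Throughout, we consider a sequence of networks with $\chi,\rho\in(0,1)$ fixed and
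$$N\to\infty,\qquad \frac{M_C}{N}\to\alpha\in(0,1],\qquad \ell=\ln\frac1{Nr}\to\infty,\qquad \ell=o(N). \tag{1}$$
For example, the mean transmission time $1/r$ may be $N^{\gamma}$ for any $\gamma>1$. We have $\lambda\le r$ and $\lambda/r\to\rho\alpha$.

For $\beta>0$ define
$$a=\int_{1-\alpha}^1(1-\beta x)^+dx,\qquad b=\int_{1-\alpha}^1(\beta x-1)^+dx .$$
When $p\sim\beta\ell/N$, these will be the exponential costs of entering and leaving congestion. For $\beta\ge1$ with $\beta(1-\alpha)\le1$,
$$a=\frac{(1-\beta(1-\alpha))^2}{2\beta},\qquad b=\frac{(\beta-1)^2}{2\beta}.$$
For $m\ge0$, the quantity $(m+1)b-a$ is strictly increasing in $\beta$ and vanishes at
$$\beta_m=\Big(1-\frac{\alpha}{1+\sqrt{m+1}}\Big)^{-1}.$$
We have $\beta_0>\beta_1>\dots>1$. For $\alpha=1$, $\beta_m=1+1/\sqrt{m+1}$.

In the proofs, $\varepsilon>0$ is small and fixed, and $N$ is large. The constants in $O(\varepsilon)$ depend on neither $\varepsilon$ nor $N$.

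### C. Basic Facts

*1) Success probabilities.* If $pN/\ell\to\beta$, then $p\to0$ and, uniformly in $1\le g\le N$,
$$f(g)=N^{-1}\exp\{-\beta\ell g/N+o(\ell)\}. \tag{2}$$
If only $\liminf pN/\ell\ge\beta$, we still have, uniformly in $g$,
$$P_s(g)\le\exp\{-\beta\ell g/N+o(\ell)\}. \tag{3}$$
To see this, let $p'=\min(p,\beta\ell/N)$. The bound is trivial if $gp'<1$. Otherwise we may replace $p$ by $p'$ and use (2), because $P_s(g)$ decreases in $p$ for $p\ge1/g$.

*2) Races.* Let $Nr\le y\le1$. Suppose that, as long as all timeslots have been *quiet*, the next one is *favorable* with conditional probability at least $x$ and quiet with conditional probability at least $1-y$. Then a favorable timeslot, preceded only by quiet ones, occurs within $\lceil e^\ell\rceil$ timeslots with probability at least
$$\sum_{i=0}^{\lceil e^\ell\rceil-1}(1-y)^i x\ \ge\ \frac{x}{2y}. \tag{4}$$
We will take $y=P_s(g)+Nr$, which is at most $1$ because $P_s(g)\le\chi<1$ and $Nr\to0$.

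*3) Delay and queue length.* The system time of a packet is independent of later arrivals at its node, since that node stays nonempty until the packet leaves. Also, $n\ge j$ exactly when the $j$-th most recent arrival is still present. In a stable network this gives
$$\pi(n\ge j)=\sum_{t\ge1}\lambda\Pr(\mathrm{Bin}(t-1,\lambda)=j-1)\Pr(D\ge t)=\Pr(\mathrm{Bin}(D,\lambda)\ge j),$$
the distributional Little's law [14]. Hence $E[n]=\lambda E[D]$, and for integers $m\ge1$,
$$E[(\lambda D)^m]\le E[n^m]\le C_m\big(1+E[(\lambda D)^m]\big),\qquad E[\lambda D]\ge\lambda/r. \tag{5}$$

## III. Buffering MAC Protocol: Delay Lower Bound

**Theorem 1.** *Assume (1) and $\liminf pN/\ell\ge\beta>1$. For every integer $m\ge1$,*
$$E[(\lambda D)^m]\ge\exp\{((m+1)b-a-o(1))N\ell\}.$$
*If $\beta>\beta_0$, the network is unstable for all large $N$.*

Call a state *congested* if $g>\bar g=(1+2\varepsilon)N/\beta$, and let $\zeta=e^{-\varepsilon\ell}$. By (3), congested states satisfy
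$$f(g)\le\zeta\lambda,\qquad P_s(g)\le\zeta N\lambda. \tag{6}$$
We bound how often congestion begins and then how long it lasts.

### A. Onset of Congestion

Let $T_0=2\lceil1/\lambda\rceil+N\lceil e^\ell\rceil$, so that $T_0=e^{o(N\ell)}$.

**Lemma 1.** *From any state, $g=N$ is reached within $T_0$ timeslots with probability at least $\exp\{-(a+o(1))N\ell\}$.*

*Proof.* Consider two consecutive windows of $\lceil1/\lambda\rceil$ timeslots. The probability that every node has an arrival in each window and no transmission ends is at least
$$(1-e^{-1})^{2N}(1-r)^{2M_C\lceil1/\lambda\rceil}=e^{-O(N)},$$
since $M_Cr/\lambda=N/\rho$. Every node then holds at least two packets, and $g=N-k$.

From then on, call a timeslot quiet if it has no winner and no completion. Call it favorable if it has no winner and exactly one completion. A favorable timeslot has probability at least $(1-\chi)kr/2$ and turns one busy node into a competitor. By (4), all busy nodes become competitors in the remaining time with probability at least
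$$\prod_{k=1}^{M_C}\frac{(1-\chi)kr}{4(P_s(N-k)+Nr)}.$$
By (3), the $k$-th factor is at least
$$\frac kN\exp\Big\{-\ell\Big(1-\beta\frac{N-k}{N}\Big)^+-o(\ell)\Big\}.$$
The product of the terms $k/N$ is at least $N!/N^N\ge e^{-N}$. The exponents sum to $-(a+o(1))N\ell$. ∎

### B. Duration of Congestion

**Lemma 2.** *There is an even integer $T_-=\exp\{(b-O(\varepsilon))N\ell\}$ such that, from any state with $g=N$, the following holds with probability at least $1/2$: the network is congested throughout $[0,T_-]$, and $n\ge\lambda T_-/8$ throughout $[T_-/2,T_-]$.*

*Proof.* Let $F(t)$ count the nodes that have been empty at some time up to $t$. Let
$$k^*=\big\lfloor N\big(1-\varepsilon-(1+3\varepsilon)/\beta\big)\big\rfloor,$$
and let $\sigma$ be the first time at which $k=k^*$ or $F>\varepsilon N$. Before $\sigma$ we have $g\ge N-k-\varepsilon N>\bar g$, so the network is congested.

We first control $k$. For $j,k\le k^*$, set
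$$R_j=\exp\{\ell[\beta(1-\varepsilon-j/N)-1-2\varepsilon]\}\ge e^{\varepsilon\ell},\qquad V(k)=\prod_{\varepsilon N<j\le k}R_j .$$
Then
$$\ln V(k^*)=\Big(\int_{1/\beta}^1(\beta x-1)\,dx-O(\varepsilon)\Big)N\ell\ge(b-O(\varepsilon))N\ell .$$
Take $T_-=2\lfloor e^{(b-C\varepsilon)N\ell}\rfloor$, with $C$ large enough that $T_-/V(k^*)\to0$, and $\varepsilon<b/C$.

The variable $k$ increases by at most one in a timeslot, and only when there is a winner. Before $\sigma$, (3) gives $P_s(g)R_{k+1}\le\zeta Nr$.

If $k>\varepsilon N$, a timeslot with a completion and no winner has probability at least $(1-\chi)\varepsilon Nr/2$, and it at least halves $V$. The mean increment of $V$ is then at most
$$V(k)\,Nr\,\big(\zeta-(1-\chi)\varepsilon/4\big)\le0 .$$
If $k\le\varepsilon N$, then $V=1$ and the mean increment is at most $1$. Optional stopping gives
$$\Pr(\sigma\le T_-,\ k(\sigma)=k^*)\le(1+T_-)/V(k^*)\to0 .$$

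We next control $F$. Let $Q_i(t)$ be the number of arrivals minus the number of wins of node $i$ in the first $t$ timeslots. All nodes compete at time $0$, so node $i$ holds at least $1+Q_i(t)$ packets. Put $z=\sqrt\zeta$. Before $\sigma$, (6) gives
$$E[z^{\Delta Q_i}\mid\text{past}]\le\exp\{-\lambda(1-z)+\lambda z\}\le1 .$$
Node $i$ therefore empties by time $\sigma$ with probability at most $z$. By Markov's inequality, $F(\sigma\wedge T_-)>\varepsilon N$ has probability at most $z/\varepsilon$. Hence $\Pr(\sigma\le T_-)\to0$.

Finally, $\lambda T_-\to\infty$, so node 1 receives at least $\lambda T_-/4$ packets by time $T_-/2$ with probability $1-o(1)$. By (6), it wins more than $\lambda T_-/8$ times before $\sigma\wedge T_-$ with probability at most $8\zeta$. ∎

### C. Stationary Backlog

*Proof of Theorem 1.* Suppose that the network is stable, and consider its stationary version. For each integer $j$ with $T_-/2+T_0\le jT_0\le T_-$, let $\mathcal E_j$ be the event that:

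- the network is not congested at time $-jT_0$;
- it reaches $g=N$ within the next $T_0$ timeslots;
- the event of Lemma 2 occurs, starting from the first such time.

On $\mathcal E_j$, the network is congested throughout $[-(j-1)T_0,0]$ and $n(0)\ge\lambda T_-/8$. The events $\mathcal E_j$ are therefore disjoint. There are at least $T_-/(3T_0)$ of them, so Lemmas 1 and 2 give
$$1\ge\Pr\Big(\bigcup_j\mathcal E_j\Big)\ge\pi(g\le\bar g)\exp\{(b-a-O(\varepsilon))N\ell\}. \tag{7}$$

Every departure needs a win. Flow balance and (6) thus give
$$N\lambda\le E[P_s(g)]\le\pi(g\le\bar g)+\zeta N\lambda ,$$
so $\pi(g\le\bar g)\ge N\lambda/2=e^{-o(N\ell)}$.

If $\beta>\beta_0$, then $b>a$ and (7) is impossible for small $\varepsilon$. This proves instability. For any stable network, (7) gives
$$E[n^m]\ge(\lambda T_-/8)^m\exp\{(b-a-O(\varepsilon))N\ell\}.$$
Let $\varepsilon\to0$ and use (5). When $(m+1)b\le a$, the claimed bound already follows from $E[\lambda D]\ge\lambda/r$. ∎

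Inequality (7) also holds for the saturated network. There the two arrival windows are unnecessary, $F=0$, and the statement about $n$ is omitted.

## IV. Buffering MAC Protocol: Delay Upper Bound

**Theorem 2.** *Assume (1) and $pN/\ell\to\beta\in(0,\beta_0)$. The network is stable for all large $N$, and for every integer $m\ge1$,*
$$E[(\lambda D)^m]\le O(1)+\exp\{((m+1)b-a+o(1))N\ell\}.$$
*Together with Theorem 1 and (5), this gives*
$$E[(\lambda D)^m]=\begin{cases}\Theta(1), & 0<\beta<\beta_m,\\[2pt] \exp\{((m+1)b-a+o(1))N\ell\}, & \beta_m<\beta<\beta_0 .\end{cases}$$

Call a state *crowded* if $g>g_1=\lfloor(1-2\varepsilon)N/\beta\rfloor$. By (2),
$$f(g)\ge e^{\varepsilon\ell}r\qquad\text{for }1\le g\le\min(g_1,N). \tag{8}$$
We show that crowded states are rare, and that the tagged queue drains in all other states.

### A. Recovery of the Control Channel

**Lemma 3.** *Let $T_+=\lceil e^{(b+\varepsilon)N\ell}\rceil$ and fix an integer $J\ge1$. From any state, the probability of being crowded at some time in $[T_+,JT_+]$ is at most*
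$$\delta=\exp\{(b-a+O(\varepsilon))N\ell\}.$$

Since $a>b$, we take $\varepsilon$ small enough that $\delta=e^{-\Omega(N\ell)}$.

*Proof.* If $\beta<1$ and $\varepsilon$ is small, no state is crowded. Assume $\beta\ge1$, and let $g_0=N-M_C+\lceil\varepsilon N\rceil$. Since $\beta(1-\alpha)<1$, we have $g_0<g_1$.

When $g>g_0$, a data channel is free, so the next value of $g$ is
$$g'=g-S+A. \tag{9}$$
Here $S$ indicates that there is a winner, and $A$ counts the nodes that start competing. Given the state, $S$ and $A$ are independent, and $A$ is a sum of at most $N$ independent indicators, each of mean at most $r$. Also, $P_s(g)=\exp\{-\beta\ell g/N+o(\ell)\}$ for $g>g_0$, by (2).

Call a timeslot quiet if $S=A=0$, and favorable if $S=1$ and $A=0$. By (4), the set $\{g\le g_0\}$ is reached within $T_0$ timeslots, from any state, with probability at least
$$\prod_{g=g_0+1}^N\frac{P_s(g)}{4(P_s(g)+Nr)}\ge\exp\{-(b+o(1))N\ell\}.$$
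By repeated attempts, it is reached by time $T_+$ except with probability at most $\exp(-e^{\varepsilon N\ell/2})$.

To bound the probability of a return to the crowded states, set
$$R_j=e^{\ell(1-\varepsilon-\beta j/N)},\qquad V(g)=\prod_{g_0<j\le\min(g,g_1)}R_j .$$
The factors decrease in $j$ and lie in $[e^{\varepsilon\ell},e^\ell]$. Moreover, $V(g_1)=\exp\{(a-O(\varepsilon))N\ell\}$.

For $g_0<g\le g_1$ we have $V(g')\le V(g)R_g^{A-S}$ and $NrR_g\le P_s(g)/2$. Therefore
$$E[V(g')\mid\text{state}]\le V(g)\exp\{NrR_g-P_s(g)/2\}\le V(g).$$
For $g\le g_0$ we have $V(g)=1$ and $V(g')\le e^{\ell A}$, whose mean is at most $\exp(Nre^\ell)=e$.

The mean increment of $V$ is thus at most $2$ until a crowded state is reached. Starting from $g\le g_0$, this happens within $JT_+$ timeslots with probability at most $(1+2JT_+)/V(g_1)$. Adding the two error probabilities proves the lemma. ∎

### B. Progress of the Tagged Node

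We need a measure of progress that also accounts for waiting for a free channel. Let $H=N/\sqrt\rho$ and
$$h=\begin{cases}M_C/H,&\text{node 1 is busy},\\ 1-1/H,&\text{node 1 competes and }k<M_C,\\ 1,&\text{otherwise.}\end{cases}$$
When $n\ge1$, let $\xi$ be the increment of $h$ in the timeslot, except that $\xi=-h$ if node 1 completes a packet. When $n=0$, let $\xi=0$. Put $\mu=-E[\xi\mid\text{state}]$, and fix $c\in(0,1/4]$ with $1+4c<1/\sqrt\rho$.

**Lemma 4.** *If $n\ge1$, then $\mu\ge\lambda e^{-\beta\ell}$ and $E[\xi^2\mid\text{state}]\le C\mu$, where $C$ depends only on $\rho$. If in addition the state is not crowded, then $\mu\ge(1+4c)\lambda$.*

*Proof.* There are three cases.

1. *Node 1 is busy.* Then $\xi\le0$ and $\mu=rM_C/H=\lambda/\sqrt\rho$.

2. *Node 1 competes and $k=M_C$.* Then $\xi\le0$ and $g\le N-M_C$. Suppose some transmission ends. If there is no winner, $\xi=-1/H$. If node 1 wins, $\xi=-(H-M_C)/H\le-g/H$. Hence
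$$\mu\ge\big(1-(1-r)^{M_C}\big)\frac{1-P_s(g)+gf(g)}{H}=(1-o(1))\frac{\lambda}{\sqrt\rho}.$$

3. *Node 1 competes and $k<M_C$.* With probability $f(g)$ it wins, and $\xi=-(H-1-M_C)/H$. The increment can be positive only if $k=M_C-1$ and another node wins. In that case $\xi\le1/H$ and $g-1\le N-M_C$. Hence
$$E[\xi^+]\le f(g)\frac{N-M_C}{H}\le f(g),\qquad \mu\ge f(g)\frac{H-N-1}{H}\ge\frac{1-\sqrt\rho}{2}f(g).$$

The bounds on $\mu$ now follow from (2) and (8). Since $|\xi|\le1$, we also have $E[\xi^2]\le E|\xi|=\mu+2E[\xi^+]\le C\mu$. ∎

Let $w=n-1+h$. Then $n-1\le w\le n$ and
$$\Delta w\le I+\xi, \tag{10}$$
where $I$ indicates an arrival at node 1. Given the state, $I$ and $\xi$ are independent.

### C. Stationary Backlog

*Proof of Theorem 2.* We use an exponential drift argument in the manner of [15]. By (10), Lemma 4 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, there is a constant $\theta\in(0,c]$ such that
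$$E[e^{\theta\Delta w}\mid\text{state}]\le\exp\big\{\theta\lambda\big[1+c-(1+3c)\mathbf 1\{n\ge1,\text{ not crowded}\}\big]\big\}. \tag{11}$$
Start the network empty, and let $B_t$ indicate that it is crowded at time $t$. We separate the backlog due to crowded periods by defining
$$Y(0)=0,\qquad Y(t+1)=\big(Y(t)+\lambda(2B_t-c)\big)^+,\qquad Z=w-Y .$$

*1) The term $Z$.* We have $\Delta Z\le\Delta w-\lambda(2B_t-c)$. If $n\ge1$, (11) shows that the conditional mean of $e^{\theta\Delta Z}$ is at most $e^{-c\theta\lambda}$, whether or not the state is crowded. If $n=0$, that mean is at most $e^{2\theta\lambda}$, and $Z\le0$. Thus
$$E[e^{\theta Z(t+1)}]\le e^{-c\theta\lambda}E[e^{\theta Z(t)}]+e^{2\theta\lambda}-e^{-c\theta\lambda}.$$
It follows that $E[e^{\theta Z(t)}]=O(1)$, uniformly in $t$ and $N$.

*2) The term $Y$.* We have
$$Y(t)=\lambda\max_{0\le u\le t}\sum_{v=u}^{t-1}(2B_v-c).$$
Let $J=\lceil8/c\rceil$, and let $t$ be a multiple of $JT_+$. Divide $[0,t)$ into blocks of $JT_+$ timeslots, numbered $1,2,\dots$ backward from $t$. Call a block *bad* if it contains a crowded time after its first $T_+$ timeslots. By Lemma 3, any $d$ specified blocks are all bad with probability at most $\delta^d$.

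Suppose that $u$ lies in block $j$, and that $d$ of the blocks $1,\dots,j$ are bad. For $j\ge2$, the sum from $u$ is at most
$$2(jT_++dJT_+)-c(j-1)JT_+\le JT_+(2d-cj/4).$$
For $j=1$ and $d=0$, the sum is nonpositive because $c(J-1)\ge2$.

A positive sum therefore requires $d\ge\lceil cj/8\rceil$, which has probability at most $2^j\delta^{\lceil cj/8\rceil}$. The sum never exceeds $2jJT_+$. Since $\delta\to0$,
$$E[Y(t)^m]\le\sum_{j\ge1}(2\lambda jJT_+)^m\,2^j\delta^{\lceil cj/8\rceil}=O(\delta T_+^m).$$

*3) Passage to the limit.* Since $n\le1+Z+Y$, the queue length of node 1 is tight along these times. By symmetry, so are all the others, and the chain is positive recurrent. Fatou's lemma gives, in the stationary network,
$$E[n^m]=O(1+\delta T_+^m),\qquad E[(n-y)^+]=O(e^{-\theta y}+\delta T_+)\quad(y\ge0). \tag{12}$$
The implied constants do not depend on $\varepsilon$ or $y$. Let $\varepsilon\to0$ and use (5). ∎

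Lemma 3 also gives $\pi(\text{crowded})\le\delta$. The lemma and this bound apply unchanged to the saturated network.

## V. Buffering MAC Protocol: Accuracy of the Service Cycle Analysis

The approximations in [1, Sec. IV] differ in how they estimate the service time $X$, the time that a packet spends at the head of its queue. Suppose that this step is made exact. The discrete P-K formula then returns
$$D_{PK}=E[X]+\frac{\lambda E[X(X-1)]}{2(1-\lambda E[X])},$$
where $X$ has its true distribution over packets in the stationary network.

**Theorem 3.** *Assume (1) and $pN/\ell\to\beta\in(0,\beta_0)$. Then $D_{PK}=\Theta(1/r)$. In particular, if $\beta_1<\beta<\beta_0$, the network is stable and*
$$\frac{E[D]}{D_{PK}}=\exp\{(2b-a+o(1))N\ell\},\qquad 2b-a>0 .$$

*Proof.* Clearly $D_{PK}\ge E[X]\ge1/r$. Let $P_0=\pi(n=0)=1-\lambda E[X]$. Stationarity, (10) and Lemma 4 give
$$0=E[\Delta w]\le\lambda-(1+4c)\lambda(1-P_0-\delta).$$
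Hence $P_0\ge c$ for large $N$.

Let $U$ be the remaining service time of the head-of-line packet of node 1, with $U=0$ if there is none. In the stationary network, $E[U]=\lambda E[X(X+1)]/2$. Therefore
$$D_{PK}\le1/\lambda+E[U]/c .$$

The partial sums of $\xi$ up to time $U$ are at least $-1$. Optional stopping gives $E\sum_{t<U}\mu_t\le1$ from every initial state. By Lemma 4, this has two consequences:

- The mean number of uncrowded timeslots before $U$ is at most $1/\lambda$.
- The mean of $U$ from any state is at most $U_0=e^{\beta\ell}/\lambda$. By the Markov property, $\Pr(U>t)\le2^{-\lfloor t/\lceil2U_0\rceil\rfloor}$.

In the stationary network, the mean number of crowded timeslots before $U$ is thus at most
$$\sum_{t\ge0}\min\{\delta,\Pr(U>t)\}\le\sum_{t\ge0}\sqrt{\delta\Pr(U>t)}=O(\sqrt\delta\,U_0)=o(1/\lambda).$$
Hence $E[U]=O(1/\lambda)$ and $D_{PK}=O(1/r)$. The ratio follows from Theorem 2. ∎

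The proof shows where the error arises. Even during congestion, the mean remaining service time is at most $Ne^{O(\ell)}$. Congestion, however, can last for exponentially many consecutive services, and the marginal distribution of $X$ does not record this dependence.

For example, take $M_C=N$, $1/r=N^2$ and any fixed $\rho\in(0,1)$. With $p=1.7\ln N/N$, the mean delay is $\Theta(N^2)$. With $p=1.9\ln N/N$, the network is still stable for large $N$ and $D_{PK}=\Theta(N^2)$, but $E[D]=N^{(31/190+o(1))N}$.

## VI. Impact of the Network Parameters

### A. Impact of Medium Access Probability

In this subsection $M_C=N$, so $\lambda=\rho r$, $\beta_0=2$ and $\beta_1=1+1/\sqrt2$. Let $p_D$ minimize $E[D]$, and let $p_S$ maximize the saturation throughput.

**Theorem 4.** *Assume (1) and $M_C=N$.*

*(i) If $pN/\ell\to\beta\in(0,\beta_1)$, then*
$$E[D]=\frac{1-\lambda}{r-\lambda}+\frac{1-\rho+\rho^2+o(1)}{(1-\rho)^2\,\chi p}. \tag{13}$$

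*(ii) $p_D\sim(1+1/\sqrt2)\,\ell/N$ and $p_S\sim2\ell/N$.*

*(iii) At $p=p_S$, the network is unstable or $\lambda E[D]\ge\exp\{(1/4-o(1))N\ell\}$.*

We first bound the number of competitors. Let $g_2=\lceil N/\ell^2\rceil$. When $p=O(\ell/N)$, we have $f(g)=(1-o(1))\chi p$ for $1\le g\le g_2$.

**Lemma 5.** *If $pN/\ell\to\beta\in(0,2)$, then in both the original and the saturated stationary networks,*
$$E[g]\le(1+o(1))\frac{Nr}{\chi p},\qquad E[g;\,g>g_2]=o\Big(\frac{Nr}{p\ell}\Big).$$

*Proof.* Every winner now obtains a channel, so (9) holds in all states. Stationarity of $g$ gives $E[P_s(g)]\le Nr$, and hence
$$E[g;\,g\le g_2]\le(1+o(1))\frac{Nr}{\chi p}.$$
The increment of $g(g-1)/2$ is $gA-(g-1)S+A(A-1)/2-AS$. Its mean is zero, so
$$E[(g-1)P_s(g)]\le Nr\,(E[g]+Nr).$$
For $g_2<g\le g_1$, (8) gives $(g-1)P_s(g)\ge gNre^{\varepsilon\ell}/\ell^2$. Therefore
$$E[g;\,g>g_2]\le\ell^2e^{-\varepsilon\ell}(E[g]+Nr)+N\delta .$$
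We have $r/p=\Theta(e^{-\ell}/\ell)$ and $\delta=e^{-\Omega(N\ell)}$. Adding the bounds for the two ranges of $g$ gives the first claim. Substituting it in the last inequality gives the second. ∎

*Proof of Theorem 4.*

*1) Mean delay.* Take any $p$ for which $E[n]<\infty$. Let $\mathcal B$ and $\mathcal C$ be the events that node 1 is busy and competing, and let $x=E[n;\mathcal C]$. Flow balance gives $\pi(\mathcal B)=\rho$ and $E[f(g);\mathcal C]=\lambda$.

The increments of $n^2$ and $n\mathbf 1_{\mathcal B}$ are integrable, so their stationary means vanish. This gives
$$rE[n;\mathcal B]=\lambda E[n]+\lambda(1-\lambda),\qquad E[nf(g);\mathcal C]=rE[n;\mathcal B]-\lambda\rho .$$
Since $E[n]=E[n;\mathcal B]+x$, we obtain the exact relations
$$E[n]=\frac{\rho(1-\lambda)+x}{1-\rho},\qquad E[nf(g);\mathcal C]=\lambda\,(E[n]+1-\lambda-\rho). \tag{14}$$
As $f(g)\le\chi p$ and $x\ge0$, they imply
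$$x\ge\frac{\lambda}{\chi p}\Big(\frac{\rho(1-\lambda)}{1-\rho}+1-\lambda-\rho\Big).$$
With $E[D]=E[n]/\lambda$, this proves the lower bound in (13), uniformly over all $p\in(0,1)$.

Now let $pN/\ell\to\beta\in(0,\beta_1)$. For small $\varepsilon$, we have $\delta T_+=e^{-\Omega(N\ell)}$ and $E[n]=O(1)$. Take $y=2\ell/\theta$. By symmetry, Lemma 5 and (12),
$$E[n;\mathcal C,\,g>g_2]\le\frac yN E[g;\,g>g_2]+E[(n-y)^+]=o(r/p).$$
The second relation in (14) then gives
$$x\le(1+o(1))\frac{\lambda(E[n]+1-\lambda-\rho)}{\chi p}+o(r/p).$$
In particular $x\to0$, so $E[n]\to\rho/(1-\rho)$. Substitution proves (i).

*2) The optimizer $p_D$.* Fix $0<\beta'<\beta''<\beta_1<\beta'''$. By (i) and the uniform lower bound, $p=\beta''\ell/N$ gives a smaller mean delay than every $p\le\beta'\ell/N$. By Theorem 1, which applies to every sequence of access probabilities, it also gives a smaller mean delay than every $p\ge\beta'''\ell/N$.

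A minimizer exists in the remaining compact interval, because $E[n]$ is lower semicontinuous in $p$ by tightness and Fatou's lemma. Since $\beta'$ and $\beta'''$ are arbitrary, $p_DN/\ell\to\beta_1$.

*3) The optimizer $p_S$.* The saturation throughput is continuous in $p$ and equals
$$\Gamma=r(N-E[g])=E[P_s(g)]\le\chi pE[g].$$
Hence $E[g]\ge Nr/(r+\chi p)$.

Fix $0<\beta'<\beta''<2<\beta'''$. By Lemma 5, $p=\beta''\ell/N$ gives $\Gamma=(1-o(1))Nr$. It also gives a smaller $E[g]$, and thus a larger $\Gamma$, than every $p\le\beta'\ell/N$. For $p\ge\beta'''\ell/N$, (6) and (7) give
$$\Gamma\le\pi(g\le\bar g)+\zeta Nr=o(Nr).$$
Therefore $p_SN/\ell\to2$, which completes (ii).

At $\alpha=1$ and $\beta=2$ we have $a=b=1/4$, so Theorem 1 gives (iii). ∎

In this regime, lowering the throughput-optimal access probability by 15% thus brings the mean delay down to $\Theta(1/r)$. It costs only a vanishing fraction of the saturation throughput.

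### B. Impact of Packet Length

The exponential error also occurs when the total arrival rate $N\lambda$ stays bounded away from zero. Fix $\alpha,\rho,\chi$ and $\beta\in(\beta_1,\beta_0)$. For every sufficiently large *constant* $\ell$ and all large $N$, the network with $M_C=\lceil\alpha N\rceil$, $1/r=Ne^\ell$ and $p=\beta\ell/N$ is stable and satisfies
$$E[D]/D_{PK}\ge\exp\{(2b-a)N\ell/2\}.$$
Otherwise we could choose counterexamples with $\ell_j\to\infty$ and $N_j\ge\ell_j^2$. They would satisfy (1) and contradict Theorem 3.

### C. Switching MAC Protocol

The switching protocol of [1] does not escape the lower bound in this regime. Let the primary user activity $p_c\in(0,1)$ be fixed, and write $\psi=(1-p_c)\eta$ as in [1]. A switching node abandons its channel whenever the channel is unavailable. The number of nodes transmitting on available channels therefore satisfies
$$E[k(t+1)]\le(1-p_c)(E[k(t)]+1).$$
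The throughput is thus at most $q\eta(1-p_c)/p_c=r/p_c$. Under (1), this is eventually below the arrival rate $\rho M_Cr$, so the network is unstable for every $p$.

## VII. Conclusion

For large networks with long packets and proportionally many channels, each delay moment of the buffering protocol has its own threshold in the access probability, independent of the load. Stability holds below $\ell/(N-M_C/2)$, whereas a mean delay of the order of one transmission time holds only up to $\ell/(N-(\sqrt2-1)M_C)$, both up to a factor $1+o(1)$. Between these values, even exact service time moments leave the Geom/G/1 formula exponentially wrong. An accurate approximation there has to account for the dependence between successive service times.

We have not determined the behavior exactly at the thresholds, the exact exponent for constant $\ell$, or the network size at which the effect becomes significant in practice. It would also be useful to know how the thresholds move when a node may keep its channel for several packets.
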